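\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\def\defn#1{\textbf{\textit{#1}}}
\def\move{\mathrm{move}}
\def\pre{\mathrm{pre}}
\def\GG{\mathcal{G}}

\title{When More Robots Make Motion Planning Harder:\\
Dichotomies for Tunnel Gadgets with Doors or Toggle-Locks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which gadgets push motion planning beyond PSPACE once the player can spawn arbitrarily many robots. For every finite set of tunnel gadgets that contains the standard door, we prove that reaching a given location is either PSPACE-complete or EXPSPACE-complete. For the same sets, when the player may also choose to destroy robots at designated places, reaching a given configuration is either PSPACE-complete or ACKERMANN-complete. The gadgets may be nondeterministic and have any finite number of states and tunnels. For every finite set of reversible tunnel gadgets that contains the toggle-lock, the two problems are both PSPACE-complete or both EXPSPACE-complete. In each case the dividing line is a decidable property of individual gadgets, and the PSPACE algorithms need neither the door nor the toggle-lock. We also answer a question of Ani et al.\ by showing that one reversible gadget, the 2-toggle, makes reachability with a spawner EXPSPACE-complete.
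\end{abstract}

\section{Introduction}

An unlimited supply of robots makes some puzzles far harder and leaves others as they were. This paper identifies the local feature responsible for the difference in two large families of puzzles.

Our setting is the \defn{motion-planning-through-gadgets framework} \cite{DGLR18,DHL20}, in which robots walk through a network of finite-state gadgets. With one robot, reaching a location (\defn{reachability}) and reaching a configuration (\defn{reconfiguration}) are both in PSPACE. Ani et al.\ \cite{ACD23} added spawners and destroyers of robots and related the resulting model to Petri nets. For one gadget, the symmetric self-closing door, they proved reachability EXPSPACE-complete and reconfiguration ACKERMANN-complete. They asked whether reversible gadgets can be equally hard.

The guiding question of the framework is which gadgets are hard. For one robot there are classifications of the reversible deterministic tunnel gadgets and of the DAG tunnel gadgets \cite{DHL20}. We know of no classification for 1-player motion planning with spawners, and the one-robot theory of simulation \cite{ABD20,CDD26} does not predict one. For example, the door and the symmetric self-closing door simulate each other for one robot, yet we will see that the door stays in PSPACE with spawners.

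The deciding feature is a \defn{throttle}. Informally, this is a tunnel that can pass any number of robots over time, but only at a rate set by the other traffic at the gadget, even when an unlimited crowd waits at its entrance. Section~\ref{sec:throttles} defines three versions (plain, testable and two-way) and proves each decidable.

\paragraph{Tunnel gadgets with doors.}
In Section~\ref{sec:doors}, we classify every finite set of tunnel gadgets that contains the door.
\begin{itemize}
\item Reachability with spawners is EXPSPACE-complete if some gadget has a testable throttle, and PSPACE-complete otherwise (Theorem~\ref{thm:reach}).
\item Reconfiguration with spawners and optional destroyers is ACKERMANN-complete if some gadget or its time reversal has a throttle, and PSPACE-complete otherwise (Theorem~\ref{thm:reconf}).
\end{itemize}
So no complexity in between occurs. Moreover, tunnel gadgets that each stay in PSPACE alongside the door still do so when they are all combined.

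\paragraph{Reversible gadgets.}
In Section~\ref{sec:rev}, we classify every finite set of reversible tunnel gadgets that contains the toggle-lock. Both problems are EXPSPACE-complete if some gadget has a two-way throttle, and both are PSPACE-complete otherwise (Theorem~\ref{thm:rev}).

We also settle the question of Ani et al. The 2-toggle alone makes reachability EXPSPACE-complete. For reconfiguration, the answer depends on the destroyer. If using it is optional, every finite set of reversible gadgets stays in EXPSPACE. If it deletes robots on arrival, the 2-toggle is ACKERMANN-complete.

\paragraph{Methods and earlier work.}
That a crowd is easy to analyze when its members can copy one another is a known principle. It appears as the copycat lemma for shared registers \cite{EGM13} and in the PSPACE bounds for immediate observation Petri nets \cite{ERW19}. Esparza \cite{Esp14} compares several particular communication mechanisms in this light. We use a weaker form of copying, in which extra robots follow only in large batches and only after a gadget's history has been rewritten. The main step is a converse: if even this fails, it fails along a periodic pattern, from which we build a counter.

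Treating a place as inexhaustible goes back to Karp and Miller \cite{KM69}. The control robot in our reductions follows \cite{ACD23}, and testing gadgets at the end of play is the idea of checkable gadgets \cite{ACD22}.

\section{Gadget Model}

A \defn{gadget} has finite sets of states and locations, and a set of \defn{transitions}. A transition takes one robot from a location $a$ to a location $b$ while changing the state from $q$ to $q'$. In a \defn{tunnel gadget}, the locations are paired into \defn{tunnels}, and $a$ and $b$ always lie in the same tunnel. We allow $a=b$, which models a button. The \defn{reversal} of a gadget reverses all of its transitions. A gadget is \defn{reversible} if it equals its reversal.

A \defn{system} consists of copies of gadgets and a connection graph, not necessarily planar. We call the components of this graph \defn{rooms}. Each location lies in one room, and some rooms contain a spawner, a destroyer, or both. A \defn{configuration} gives the state of every gadget and the number of robots in every room. A \defn{move} is a transition, the creation of a robot at a spawner, or the removal of a robot at a destroyer.

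Thus using a destroyer is the player's choice. In \cite{ACD23}, a robot is deleted as soon as it reaches the sink. The distinction matters only when robots could otherwise leave that room. We return to it in Theorem~\ref{thm:toggle}.

\begin{definition}
Fix a finite set $\GG$ of gadgets. Given a system of gadgets from $\GG$, with spawners and destroyers, and an initial configuration:
\begin{itemize}
\item \defn{robot reachability} asks whether some robot can reach a given goal room;
\item \defn{targeted reconfiguration} asks whether a given configuration can be reached.
\end{itemize}
\end{definition}

A system is a Petri net with one place for each room and each gadget state \cite{ACD23}. Hence robot reachability is always in EXPSPACE \cite{Rac78}, and targeted reconfiguration is always in ACKERMANN \cite{LS19}.

For lower bounds we use \defn{counter graphs}. These are directed graphs with a start and an end vertex, in which each edge increments or decrements one of several counters. A walk is \defn{valid} if the counters, starting from zero, stay nonnegative. The graph is \defn{symmetric} if each edge can also be walked backward, with the opposite effect. Writing each rule of a Petri net as a cycle of unit steps puts the known lower bounds in the following form.

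\begin{theorem}\label{thm:known}
Deciding whether a counter graph has a valid walk from start to end is EXPSPACE-hard \cite{Lip76}, even for symmetric graphs \cite{MM82,KM00}. For general counter graphs, deciding whether such a walk can end with all counters zero is ACKERMANN-hard \cite{CO22,Ler22a}.
\end{theorem}

We also use Papadimitriou's bound \cite{Pap81}. If $n$ linear equations in $v$ unknowns, with integer data of absolute value at most $a$, have a solution in nonnegative integers, then they have one with entries at most $v(na)^{2n+1}$.

\section{Throttles}\label{sec:throttles}

In this section, we define throttles, show that they can always be operated periodically, and deduce that they can be recognized.

\subsection{Model}

Fix a tunnel gadget $G$ with state set $Q$. Fix one of its tunnels, and name its ends $\ell$ and $r$ in either order. A \defn{trace} $\pi$ is a sequence of consecutive transitions of $G$. Its \defn{flow} is the number of transitions from $\ell$ to $r$ minus the number from $r$ to $\ell$. We write $f(t)$ for the flow of its first $t$ transitions.

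The \defn{script} of a sequence of transitions has two instructions for each transition from $a$ to $b$: first \emph{add a robot at $a$}, then \emph{remove a robot from $b$}. A \defn{replay} of $\pi$ takes place in an isolated copy of $G$. This copy starts in the first state of $\pi$, with an inexhaustible supply of robots at $\ell$ and none elsewhere. The replay carries out the script in order, and between instructions the robots may make any legal transitions. So the gadget receives and returns robots just as in $\pi$, but it may do something else with them.

A \defn{situation} consists of a position in the script, a state, and a placement of the robots outside $\ell$. \defn{Time} $t$ is the position after $2t$ instructions. Robots cannot change tunnels, so at such a position all robots outside $\ell$ are at $r$. Their number is the \defn{surplus}. The \defn{level} of a situation is the net number of robots that have gone from $\ell$ to $r$. At time $t$, it equals $f(t)$ plus the surplus.

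For a sequence $\sigma$ of transitions and a set $F\subseteq Q$, let $\pre(\sigma,F)$ be the set of states from which the script of $\sigma$ can be carried out so as to end in $F$, given enough robots at $r$ at the outset. Then $\pre(\sigma,\pre(\sigma',F))=\pre(\sigma\sigma',F)$. Sets of the form $\pre(\sigma,Q)$ are \defn{testable}.

\begin{definition}
Let $F$ contain the last state of $\pi$. The pair $(\pi,F)$ \defn{floods} if replays of $\pi$ can end in $F$ with arbitrarily large surplus. The oriented tunnel $(\ell,r)$ is a \defn{throttle} if there are pairs of arbitrarily large flow that do not flood. It is a \defn{testable throttle} if there are such pairs with $F$ testable.

When $G$ is reversible, a \defn{two-way replay} may also step backward in the script by undoing instructions. A trace \defn{floods two-way} if such replays can put arbitrarily many robots at $r$. The tunnel is a \defn{two-way throttle} if there are traces of arbitrarily large flow that do not.
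\end{definition}

For reversible $G$, the following are equivalent:
\begin{enumerate}
\item[(F1)] $\pi$ floods two-way;
\item[(F2)] two reachable situations differ only in the number of robots at $r$;
\item[(F3)] some two-way replay returns to the initial situation with additional robots at $r$.
\end{enumerate}
Indeed, (F1) gives (F2) by pigeonhole. For (F3), go to the fuller situation and undo the path that leads to the emptier one. Repeating (F3) gives (F1).

\paragraph{Door.}
The \defn{door} \cite{ABD20} has two states, open and closed, and three one-way tunnels. The \emph{open} and \emph{close} tunnels are always passable and set the state. The \emph{traverse} tunnel is passable only when the door is open, and leaves it open. Any transition can be followed by further passages through the same tunnel without changing the state. So neither the door nor its reversal has a throttle.

\paragraph{Symmetric self-closing door.}
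This gadget has two one-way tunnels that must be used alternately. A robot added at the other tunnel crosses it just once, so each tunnel is a testable throttle, with $F=Q$.

Now allow a robot to force its way through the closed tunnel, after which both tunnels stay open forever. The modified gadget has a throttle, with $F$ the two original states, but no testable throttle. Together with the door, it will therefore have PSPACE-complete reachability and ACKERMANN-complete reconfiguration.

\subsection{Periodic Throttles}

The definition supplies unrelated traces of growing flow, whereas a reduction needs one trace that can be repeated forever. The obstacle is that replays of these traces may have larger and larger surpluses. We remove it by induction on the number of states a replay can be in.

We treat the three kinds of throttle together. A situation is \defn{relevant} if some replay reaches it and, given enough further robots at $r$, could continue from it to end in $F$. In the two-way case we ignore $F$, and every situation reached by a two-way replay is relevant. In all cases, failing to flood means having finitely many relevant situations.

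Let $c=4|Q|$. A \defn{witness} is a nonflooding pair of the kind under study, with some of its times \defn{marked}, including the first and last, such that:
\begin{quote}
$(\dagger)$ No path of relevant situations that stays between two consecutive marked times raises the level by $c$ or more.
\end{quote}
Its \defn{width} is the largest number of states that occur in relevant situations at one marked time. It is \defn{maximal} if, at each marked time, the state that $\pi$ itself has then is relevant only with surplus $0$.

\begin{lemma}\label{lem:witness}
\begin{enumerate}
\item[(a)] A nonflooding pair with all times marked is a witness.
\item[(b)] Let $\gamma$ be a path of relevant situations of a witness $\pi$ that starts and ends at marked times. Its transitions form a witness $\pi_\gamma$, whose flow is the rise in level along $\gamma$. Each marked time of $\pi_\gamma$ corresponds to a situation of $\gamma$ at some marked time $t$, with some surplus $e$. If state $q$ with surplus $e'$ is relevant there for $\pi_\gamma$, then $q$ with surplus $e+e'$ is relevant at time $t$ for $\pi$.
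\item[(c)] Every witness can be replaced by a maximal one with no smaller flow and no larger width. A segment between marked times of a maximal witness is a maximal witness.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Between consecutive times there are at most $c$ situations if we ignore the number of robots at $r$. Suppose a path there rises by $c$, and look at its first visits to $c+1$ successive levels. Two of them differ only in that the later one has between $1$ and $c$ more robots at $r$. Repeating the stretch between them gives infinitely many relevant situations.

(b) Mark a time of $\pi_\gamma$ if $\gamma$ visits a marked time in the corresponding gap between its transitions. As the set of final states take $\pre(\rho,F)$, where $\rho$ is the part of $\pi$ after the end of $\gamma$. This set is testable if $F$ is.

Any replay of $\pi_\gamma$ can be imitated within a replay of $\pi$. Go to the start of $\gamma$ and follow its instructions. Let the robot that made a transition of $\gamma$ serve as the robot that the script of $\pi_\gamma$ adds for that transition. Surplus robots wait at $r$ and obstruct nothing.

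This imitation takes relevant situations to relevant situations, and surpluses add. So $\pi_\gamma$ does not flood. A path between consecutive marked times of $\pi_\gamma$ is imitated between consecutive marked times of $\pi$, which gives $(\dagger)$.

(c) Apply (b) to a path from the initial situation to a relevant situation of greatest surplus at the last time. If $\pi_\gamma$ were not maximal, a replay could rejoin it with positive surplus and follow it to the end, contradicting the choice of $\gamma$. For segments, apply (b) to the replay that copies $\pi$.
\end{proof}

\begin{lemma}\label{lem:flat}
Let $\pi$ be a maximal witness of width at most $k$, and let $\Phi\ge1$. Suppose that every witness of width less than $k$ has flow less than $\Phi$.
\begin{enumerate}
\item[(a)] If a path of relevant situations starts and ends at marked times, and has positive surplus whenever it is at a marked time, then it raises the level by less than $\Phi$.
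\item[(b)] A relevant situation at a marked time $t$ has level less than $h+c+\Phi$, where $h$ is the maximum of $f$ over marked times. Except in the two-way case, the maximum over marked times up to $t$ suffices.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Call the path $\gamma$. By Lemma~\ref{lem:witness}(b), the states relevant at a marked time of $\pi_\gamma$ are relevant for $\pi$ with positive surplus. By maximality, they omit the state of $\pi$ itself. So $\pi_\gamma$ has width less than $k$.

(b) On a path to the situation, take the last visit to a marked time with surplus $0$. The level there is at most $h$. It rises by less than $c$ up to the next situation at a marked time, and by less than $\Phi$ afterward.
\end{proof}

\begin{lemma}\label{lem:cycle}
If $(\ell,r)$ is a throttle, there are a trace $w$ of positive flow from a state $p$ to itself, a set $S\ni p$, and a number $E$ such that every replay of a power of $w$ that ends in $S$ has final surplus at most $E$. For a testable throttle, $S$ can be taken testable.

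If $(\ell,r)$ is a two-way throttle, there is a trace $w$ of positive flow from a state to itself such that every two-way replay of $\cdots www\cdots$, started at a boundary between copies of $w$, has surplus $0$ whenever it is at a boundary.
\end{lemma}

\begin{proof}
Let $k$ be least such that witnesses of width at most $k$ have unbounded flow. Let $\Phi\ge1$ exceed the flow of every witness of smaller width. Take a maximal witness $\pi$ of width at most $k$ and very large flow. Call a marked time a \defn{record} if $f$ is larger there than at all earlier marked times. By $(\dagger)$, we can have as many records as we wish.

\emph{Bounding the surplus.} We claim that relevant situations at records have surplus less than $E=3(\Phi+c)$. Except in the two-way case, this follows from Lemma~\ref{lem:flat}(b).

In the two-way case, suppose a situation at a record $t$ has surplus at least $E$. Follow a path from it toward the initial situation, and stop on first having surplus $0$ at a marked time $t'$. Apply Lemma~\ref{lem:flat}(a) and $(\dagger)$ to the reversed path. They show that whenever the path is at a marked time, its level exceeds
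\[ L=f(t)+2\Phi+2c. \]
In particular $f(t')>L$, so $t'>t$ because $t$ is a record.

Let $t''\le t'$ be the first marked time after $t$ with $f(t'')\ge f(t)+\Phi$. The segment from $t$ to $t''$ is a maximal witness, and $f<f(t)+\Phi+c$ at its marked times. By Lemma~\ref{lem:flat}(b), its own relevant situations at marked times have level below $L$, measured as in $\pi$. Our path visits each of these times at a level above $L$. Since (F2) fails for $\pi$, time and state determine the level. So at each of these times, the path has a state that is not relevant for the segment. The segment thus has width less than $k$ and flow at least $\Phi$, a contradiction.

\emph{Closing a cycle.} At each record, note three things: the state $p$ of $\pi$; the set $H$ of relevant pairs of state and surplus; and, except in the two-way case, the set $S=\pre(\rho,F)$, where $\rho$ is the rest of $\pi$. By the claim there are boundedly many possibilities, so two records agree. Let $w$ be the segment between them. It has positive flow and leads from $p$ to $p$.

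For ordinary replays, we have $\pre(w,S)=S$. So a replay of $w^j$ that ends in $S$ is in $S$ at every boundary. Carrying out the script of $w$ from a pair in $H$ to a state in $S$ ends in a pair in $H$. By induction, the replay ends in $H$, with surplus less than $E$. If $F$ is testable, so is $S$.

For two-way replays of $\cdots www\cdots$, the stretch between successive visits to boundaries stays in one copy of $w$. By the same induction, only pairs in $H$ occur at boundaries. Let $(q,e)$ be one that occurs, with $e$ greatest. By translation it is reachable at every boundary. So some path leads from $(q,e)$ at one boundary to $(q,e)$ at the next. Its transitions form a closed trace $w'$ with the same flow as $w$.

By the imitation in Lemma~\ref{lem:witness}(b), surplus $e'$ at a boundary of $\cdots w'w'w'\cdots$ gives surplus $e+e'$ at a boundary of $\cdots www\cdots$. Hence $e'=0$, and $w'$ is the required trace.
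\end{proof}

\subsection{Decidability}

\begin{theorem}
For each of the three kinds of throttle, it is decidable whether a given tunnel gadget (reversible, in the two-way case) has one.
\end{theorem}

\begin{proof}
For each oriented tunnel, we search in parallel for proofs of both answers.

If the tunnel is a throttle, the previous proof yields a finite certificate $(w,S,H)$, together with a test for $S$ when one is required. The closure properties used there are reachability questions with one counter, so they can be checked. They imply that no power of $w$ floods.

If it is not a throttle, then for some $\Phi$ no witness has flow at least $\Phi$. It remains to decide this for a given $\Phi$. Suppose such a witness exists. Take one of least width, make it maximal, and pass to a shortest segment between marked times that has flow at least $\Phi$. Then $0\le f<\Phi+c$ at marked times. By $(\dagger)$ and Lemma~\ref{lem:flat}(b), we have $-c<f<\Phi+2c$ throughout, and no relevant situation has more than $2\Phi+4c$ robots at $r$.

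For each $F$, the traces of flow at least $\Phi$ that obey these bounds form an effectively regular language. An automaton tracks $f$ and guesses, for each script position, a set of situations within the bound. It checks that these sets contain the initial situation and are closed under every step after which $F$ is still attainable. (In the two-way case, it checks every step.) Attainability with enough robots at $r$ obeys a finite-state backward recurrence, so it too can be guessed and checked.

We test these languages for emptiness. The testable sets $F$ are found by closing $\{Q\}$ under $\pre(\tau,\cdot)$ for single transitions $\tau$.
\end{proof}

\section{Tunnel Gadgets with Doors}\label{sec:doors}

In this section, we prove the two dichotomies for sets that contain the door. Doors supply a finite control, and a throttle supplies the ability to count.

\subsection{Programs and Meters}

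A \defn{program} for a system is a directed graph with a start and an end vertex. Its edges carry instructions $\move(x,y)$, where $x$ and $y$ are distinct rooms. An \defn{execution} follows a walk from start to end. During $\move(x,y)$, \emph{at least one} robot is carried from $x$ to $y$. The system's own moves may occur at any time.

\begin{lemma}\label{lem:program}
Deciding whether a program has an execution reduces in polynomial time to robot reachability, using the same gadgets and doors. Deciding whether it has an execution ending in a given configuration reduces likewise to targeted reconfiguration.
\end{lemma}

\begin{proof}
Make a room for each vertex, and put a control robot at the start. For each edge $\move(x,y)$, add an open door $D$, a closed door $D'$, and a room $z$.
\begin{itemize}
\item The open tunnel of $D$ leads from $x$ to $z$. The traverse tunnel of $D'$ leads from $z$ to $y$.
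\item To cross the edge, the control robot closes $D$, traverses $D$, opens $D'$, and closes $D'$.
\end{itemize}
Every execution can be carried out in this system, leaving the doors as they began and each $z$ empty.

Conversely, some robot must enter $z$ while the control robot crosses the edge, in order to reopen $D$. Robots can leave $z$ only during such a crossing. Regard a robot that enters $z$ during a crossing as carried to $y$ at once. Regard one that enters at another time as staying in $x$ until the next crossing, and as carried then. This describes an execution, whose rooms always hold at least as many robots as the real ones. The two agree whenever all rooms $z$ are empty, which we require in the target configuration.
\end{proof}

Doors alone therefore make both problems PSPACE-hard, as is known for reachability \cite{ABD20}. To simulate a space-bounded Turing machine, give each tape cell one robot, whose room encodes the symbol. The program stores the state and head position, and it erases the tape before accepting.

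\paragraph{Meter.}
Take $w,p,S,E$ from Lemma~\ref{lem:cycle}, and let $\lambda>0$ be the flow of $w$. A \defn{meter} from room $x$ to room $y$ consists of:
\begin{itemize}
\item a copy of $G$ in state $p$, with $\ell$ in $x$ and every other location in a room of its own;
\item a room holding one robot, the \defn{driver};
\item a \defn{stack} of $2|w|$ rooms, the lowest $|w|$ of which hold one robot each.
\end{itemize}
A \defn{round} is the following sequence of instructions. First go through the script of $w$. To add or remove a robot in another tunnel, move the driver there or back. To add a robot at $r$, move from the highest full room of the stack to $r$. To remove one, move from $r$ to the lowest room that is not full. Skip instructions at $\ell$. Finally, move $\lambda$ times from the highest full room to $y$.

Here ``full'' refers to the intended play, in which each instruction carries exactly one robot. That play performs $w$, delivers $\lambda$ robots, and restores the meter. It needs at most $|w|$ robots in $x$.

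\begin{lemma}\label{lem:meter}
Suppose an execution performs $j$ rounds of a meter and leaves its gadget in $S$. After $i\le j$ rounds, the number of robots delivered to $y$ lies in $[i\lambda,i\lambda+E]$, and the net number taken from $x$ is at least $i\lambda$. At the end, the net number taken is at most $j\lambda+E$.
\end{lemma}

\begin{proof}
A full room is always occupied, because the last instruction involving it, if any, moved a robot in. Count an addition at $r$ when its instruction begins, and a removal when its instruction ends. The net number of robots carried from $r$ to the stack is then at least the number of removals minus the number of additions. So $r$ never holds more robots than it would under the script. There is only one driver. Hence the gadget's transitions form a replay of $w^j$.

The net number taken from $x$ is the level. It is at least $i\lambda$ after $i$ rounds, and at most $j\lambda+E$ at the end. The stack ends with at least $|w|$ robots, so at most $j\lambda+E$ are delivered in total. Each round delivers at least $\lambda$, which gives both bounds on deliveries.
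\end{proof}

We represent a counter value $v$ by about $Uv$ robots, where $U=\lambda(|w|+E+1)$. A \defn{hub} is a room with both a spawner and a destroyer. The destroyer is unnecessary for reachability.

\subsection{Complexity of Reachability}

Consider a sequence of moves in a system with $n$ rooms and $m$ tunnels, and measure time in moves. Let $K\ge1$ be a polynomially bounded parameter. A \defn{window from $y$ to $x$} is a time interval in which some tunnel from room $y$ to room $x$ carries net flow at least $K$.

Times $\alpha_x$, one for each room and possibly infinite, are \defn{justified} if two conditions hold. Rooms with a spawner have $\alpha_x=0$. Every other room with finite $\alpha_x$ has a \defn{parent} $y$ and a window from $y$ to $x$ inside $[\alpha_y,\alpha_x]$.

A \defn{reachability plan} is a sequence of moves with justified times. It must be legal when each room $x$ is treated as inexhaustible from time $\alpha_x$ on, and it must end with the goal occupied or inexhaustible.

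\begin{lemma}\label{lem:plan1}
There is a polynomial-space algorithm that accepts every solvable instance of robot reachability, and accepts only instances that have a reachability plan.
\end{lemma}

\begin{proof}
Scan a solution, and set each $\alpha_x$ at the first moment it can be justified. The set of rooms whose time is not yet set changes at most $n$ times. Between changes, each tunnel entering this set from outside carries net flow at most $K$. So up to time $\alpha_x$, room $x$ holds at most $B=N_0+(n+1)mK$ robots, where $N_0$ is the initial number of robots.

The algorithm guesses a plan move by move. It stores the gadget states, the counts (at most $B$) of the rooms that are not yet inexhaustible, and the progress of each window. A window can be shrunk until its running flow stays in $[0,K]$. This takes polynomial space, and NPSPACE${}={}$PSPACE.
\end{proof}

\begin{theorem}\label{thm:reach}
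Let $\GG$ be a finite set of tunnel gadgets. If no gadget in $\GG$ has a testable throttle, robot reachability is in PSPACE. If $\GG$ contains the door, the problem is PSPACE-complete in that case and EXPSPACE-complete otherwise.
\end{theorem}

\begin{proof}
For membership, choose a constant $K$ such that every pair with flow at least $K$ and a testable set floods. We turn a plan into a solution by making its rooms ordinary one at a time.

Among rooms without a spawner, let $x$ have the largest finite $\alpha_x$. Let $y$ be its parent, and consider the gadget whose tunnel $(\ell,r)$ provides the window. Let $\pi$ be its trace in the window and $\sigma$ its trace afterward. The pair $(\pi,\pre(\sigma,Q))$ floods. So replays of $\pi$ reach one state $q\in\pre(\sigma,Q)$ with arbitrarily large surplus. Choose the surplus large enough to carry out the script of $\sigma$ from $q$, with more robots to spare than the plan has moves.

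Substitute this replay and its continuation for the gadget's transitions. The robot that made an original transition serves as the robot added by the script. The supply at $\ell$ comes from $y$, which is already inexhaustible. At the original times, the counts outside $x$ and $y$ are unchanged, and so are the net flows of all other tunnels. The other windows use other tunnels, since $x$ is no room's parent, so they survive. The spare robots cover every later use of $x$.

We now have a plan with $\alpha_x=\infty$. After repeating this step, only rooms with spawners are inexhaustible, and spawning enough robots gives a solution.

For hardness, suppose $G\in\GG$ has a testable throttle, so that $S=\pre(\sigma,Q)$ for some $\sigma$. Given a counter graph, give each counter a room and a meter from the hub to that room. Turn the graph into a program as follows.
\begin{itemize}
\item An increment becomes $U/\lambda$ rounds of the meter.
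\item A decrement becomes $U$ moves from the counter's room to the hub.
\item After the end vertex, test each meter: move from the hub to $r$, then perform the driver's instructions for the script of $\sigma$.
\end{itemize}
The test can be passed exactly when it starts in $S$, because its first instruction may supply any number of robots. Since $p\in S$, a valid walk gives an execution.

Conversely, Lemma~\ref{lem:meter} applies to every meter in any execution, up to the start of its test. When the walk has given a counter the value $v$, its room therefore holds at most $Uv+E$ robots. As $U>E$, we get $v\ge0$, so the walk is valid. Lemma~\ref{lem:program} and Theorem~\ref{thm:known} give EXPSPACE-hardness.
\end{proof}

\subsection{Complexity of Reconfiguration}

For reconfiguration, every extra robot must also be removed. Justified times $\beta_x$ are defined by reversing time. Rooms with a destroyer have $\beta_x$ equal to the final time. Every other room has $\beta_x=-\infty$, or has a window to some room $y$ inside $[\beta_x,\beta_y]$. We say that $x$ is \defn{on credit} during $[\alpha_x,\beta_x]$, an interval that may be empty.

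Let $B$ be as before, with $N_0$ the larger of the initial and target numbers of robots. A \defn{reconfiguration plan} is a sequence of moves with justified times $\alpha$ and $\beta$ such that:
\begin{itemize}
\item it leads from the initial to the target configuration, if counts may be negative;
\item the count of $x$ lies in $[0,B]$ at all times up to $\alpha_x$ and from $\beta_x$ on;
\item a move that takes a robot from a room not then on credit finds a positive count there.
\end{itemize}

\begin{lemma}\label{lem:plan2}
Every solvable instance of targeted reconfiguration has a reconfiguration plan. The existence of a plan can be decided in polynomial space.
\end{lemma}

\begin{proof}
For the first claim, apply the scan in Lemma~\ref{lem:plan1} forward and backward.

For the second, consider an automaton that reads moves. It tracks the gadget states, the windows, and the counts of the rooms not on credit. It guesses a room's count when its credit ends. This automaton has an exponential number $A$ of states. Plans are exactly the accepted sequences whose total effect on each room is the target count minus the initial count.

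An accepting path decomposes into a path of length at most $A^2$ through the same states, together with simple cycles. The effects of these cycles lie in $\{-A,\dots,A\}^n$. Keep one cycle for each effect that occurs. Their multiplicities need only satisfy $n$ linear equations, so by Papadimitriou's bound they can be taken at most exponential. Thus if there is a plan, there is one of exponential length. We guess it while keeping its total effect in binary.
\end{proof}

The next lemma sends a large batch of robots through a tunnel and leaves none behind.

\begin{lemma}\label{lem:convoy}
Suppose neither $G$ nor its reversal has a throttle. Then there are constants $C$ and $M$ with the following property. For every trace $\pi$ of flow at least $C$ and every sufficiently large multiple $N$ of $M$, the script of $\pi$ can be carried out
\begin{itemize}
\item from the first state of $\pi$, with exactly $N$ robots at $\ell$ and no others,
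\item to the last state of $\pi$, with exactly $N$ robots at $r$ and no others.
\end{itemize}
How large $N$ must be may depend on $\pi$.
\end{lemma}

\begin{proof}
Choose $C_0$ so that every trace of flow at least $C_0$, in $G$ or its reversal, floods with $F$ consisting of its last state. Let $M=c!$ and $C=2MC_0$.

A replay with large enough final surplus rises by $c$ between two consecutive times. As in Lemma~\ref{lem:witness}(a), it contains a repeatable stretch whose gain divides $M$. So a trace of flow at least $C_0$ has replays to its last state with surpluses $e,e+M,e+2M,\dots$, for some $e$.

Cut a trace of flow at least $MC_0$ into $M$ such pieces. Some nonempty set of their values $e$ has sum divisible by $M$. Replay those pieces, and copy the others. This gives every large multiple $N$ of $M$ as a surplus. Only one stretch is repeated as $N$ grows, so $N+N_1$ robots at $\ell$ suffice, with $N_1$ independent of $N$. Hence the script can transfer $N$ robots from $\ell$ to $r$, provided $N_1$ others remain at $\ell$.

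Apply this to the reversed trace, with $\ell$ and $r$ exchanged, and read the result backward. It says that the script can also transfer $N$ robots from $\ell$ to $r$, leaving none at $\ell$, provided some fixed number $N_2$ are already at $r$.

Now cut $\pi$ into two parts of flow at least $MC_0$. Use the first to transfer a fixed large multiple of $M$ that is at least the $N_2$ of the second. Use the second to transfer all the rest.
\end{proof}

\begin{theorem}\label{thm:reconf}
Let $\GG$ be a finite set of tunnel gadgets. If no gadget in $\GG$, and no reversal of one, has a throttle, then targeted reconfiguration with optional destroyers is in PSPACE. If $\GG$ contains the door, the problem is PSPACE-complete in that case and ACKERMANN-complete otherwise.
\end{theorem}

\begin{proof}
For membership, take $C$ and $M$ that work for all of $\GG$, and let $K=2nC$. We turn a plan into a solution.

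The plan has at most $2n$ windows. Cut each into $2n$ consecutive pieces of flow at least $C$. We can choose one piece from each window so that the chosen pieces share no move. To do so, take the first piece that ends earliest, discard its window and the first piece of every other window, and repeat.

Suppose $x$ is ever on credit. The chosen pieces give a route from a spawner to $x$ that ends by $\alpha_x$. They also give a route from $x$ to a destroyer that starts no earlier than $\beta_x$. Along each route, the pieces occur in order of time.

Let $N$ be a large multiple of $M$, greater than the length of the plan. For each such $x$, spawn $N$ extra robots, send them along these two routes, and destroy them. Each chosen piece must carry a multiple of $N$ robots, which it can do by Lemma~\ref{lem:convoy}. As before, the robots of the original transitions serve as those added by the script. The substitutions are independent, because the pieces are disjoint and the states at their ends are preserved.

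Now $N$ extra robots sit in each room throughout its credit, so all moves are legal. Every extra robot is destroyed, so we end in the target.

For hardness, first suppose $G\in\GG$ has a throttle. Give each counter a room with $|w|$ robots, a meter from the hub to that room, and a meter back. Replace an increment or decrement by $U/\lambda$ rounds of the corresponding meter. Require the execution to end in the initial configuration. A valid walk that ends with all counters zero gives such an execution.

Conversely, such an execution leaves every meter in $p\in S$. By Lemma~\ref{lem:meter}, when a counter has value $v$ its room holds at most $|w|+E+Uv$ robots, so $v\ge0$. At the end, the number delivered to the room equals the net number taken. Hence $|Uv|\le E$, and $v=0$. Lemma~\ref{lem:program} and Theorem~\ref{thm:known} give ACKERMANN-hardness.

If instead the reversal of $G$ has a throttle, build this program for the reversal. Then reverse its edges, exchange start and end, and replace each $\move(x,y)$ by $\move(y,x)$. The executions of the new program with $G$ are those of the old program read backward. Apply Lemma~\ref{lem:program} to the new program.
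\end{proof}

\section{Reversible Gadgets}\label{sec:rev}

In this section, all gadgets are reversible. The player can now rewind the whole system, which is why two-way replays are the right notion.

\subsection{Membership}

Write $X\equiv Y$ if transitions alone lead from configuration $X$ to configuration $Y$. This is an equivalence relation, and it is preserved by adding the same robots to both sides. We write $X+Nx$ for $X$ with $N$ more robots in room $x$.

\begin{lemma}\label{lem:expspace}
For every finite set of reversible gadgets, with or without tunnels, targeted reconfiguration with optional destroyers is in EXPSPACE.
\end{lemma}

\begin{proof}
All spawning can be done first, and all destroying last. So we ask whether $X+a\equiv Y+b$, for some $a$ supported on the spawner rooms and some $b$ supported on the destroyer rooms.

Leroux \cite[Theorem~10 with Lemmas~7 and~9]{Ler22b} shows that mutual reachability in a Petri net with $d$ places is a finite disjunction of systems of $O(d)$ linear equations, inequalities and congruences, whose coefficients have at most exponentially many bits. By Papadimitriou's bound, $a$ and $b$ can be taken with exponentially many bits. Transitions preserve the number of robots, so we can guess $a$, $b$ and the transitions in exponential space.
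\end{proof}

\begin{lemma}\label{lem:revpspace}
For a finite set of reversible tunnel gadgets with no two-way throttle, robot reachability and targeted reconfiguration are in PSPACE.
\end{lemma}

\begin{proof}
Choose $K$ so that every trace of flow at least $K$ floods two-way. Suppose a legal sequence of transitions passes through $X$ and contains a window from $y$ to $x$. We claim that
\begin{equation}\label{eq:shift}
X+Ny\equiv X+Nx
\end{equation}
for all large multiples $N$ of some $\delta$. Both $\delta$ and the threshold depend only on the gadget's trace in the window.

A two-way replay of this trace can be performed in the system, given enough extra robots in $y$. As the replay moves through the script, we do or undo the other gadgets' transitions. So (F3) gives numbers $\delta>0$ and $N_1$ with
\[ X+(N_1+\delta)y\equiv X+N_1y+\delta x. \]
The window read backward is a window from $x$ to $y$. After enlarging $N_1$ and passing to a multiple of $\delta$, it gives
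\[ X+N_1x+\delta y\equiv X+(N_1+\delta)x. \]
Move $\delta$ robots at a time, by the first relation until $x$ has $N_1$ of them, and by the second afterward. This proves \eqref{eq:shift}.

Now take a plan of either kind. For reachability, regard $x$ as on credit from $\alpha_x$ on. Move all spawning to the start and all destroying to the end, which only raises counts. Let $X$ be the configuration after spawning. Let $N$ be a large common multiple of the numbers $\delta$ of the windows, greater than the length of the plan. Let $P$ consist of $N$ robots in each room that is ever on credit. The transitions of the plan are legal from $X+P$.

We show that $X+P\equiv X+a$ for some $a$ supported on the spawner rooms. Go through the other rooms $x$ with finite $\alpha_x$, in decreasing order of $\alpha_x$. Use \eqref{eq:shift} to move all the added robots in $x$ to its parent. This is allowed because the plan is legal up to time $\alpha_x$ without those robots: any room that uses credit earlier has not been handled yet, and still has its $N$ robots. So $X+P$ is reachable, which settles reachability.

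For reconfiguration, let $Y$ be the configuration before destroying, so that $X+P\equiv Y+P$. The same argument backward in time gives $Y+P\equiv Y+b$, with $b$ supported on the destroyer rooms. So the target is reachable. Lemmas~\ref{lem:plan1} and~\ref{lem:plan2} now give the algorithms.
\end{proof}

\subsection{Hardness}

\paragraph{Toggle-lock.}
The \defn{toggle-lock} \cite{DGLR18} has two states and two tunnels. Its \emph{toggle} is passable in one direction when the gadget is closed and in the other when it is open, and each passage switches the state. Its \emph{lock} is passable both ways when the gadget is open, and does not change the state.

Join rooms $x$ and $y$ by the lock of a closed toggle-lock. Let the toggle lead from a third room $z$ to a private dead end, and count a robot in the dead end as being in $z$. The result is a corridor between $x$ and $y$ that is \defn{guarded} by $z$: it can be used exactly when $z$ is occupied.

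\begin{theorem}\label{thm:rev}
Let $\GG$ be a finite set of reversible tunnel gadgets that contains the toggle-lock. If some gadget in $\GG$ has a two-way throttle, robot reachability and targeted reconfiguration with optional destroyers are both EXPSPACE-complete. Otherwise both are PSPACE-complete.
\end{theorem}

\begin{proof}
We have already proved the upper bounds. For reversible gadgets, reachability reduces to reconfiguration as follows. Add a gadget with both ends of a toggle in the goal room, and add a destroyer beside each spawner. Ask for the initial configuration with the new gadget switched. This requires reaching the goal, after which all other moves can be undone. Reachability with the toggle-lock is PSPACE-hard even for one robot \cite{DGLR18}. So it remains to prove reachability EXPSPACE-hard given a two-way throttle.

Implement $\move(x,y)$ as a path of three rooms $u,m,u'$ for a single control robot. The corridor $um$ is guarded by $x$, and the corridor $mu'$ by $y$. A corridor between $x$ and $y$ is guarded by $m$.

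Take $w$ from the two-way part of Lemma~\ref{lem:cycle}, with flow $\lambda$. A \defn{reversible meter} from $x$ to $y$ has two copies of $G$, each with its own driver and stack. The first has $\ell$ in $x$, and the second has $\ell$ in $y$. The control robot's path has three parts:
\begin{enumerate}
\item the script of $w$ on the first copy;
\item $\lambda$ moves from the top of the first stack to the top of the second;
\item the script of $w$ on the second copy, laid out backward.
\end{enumerate}
If $x$ holds at least $|w|+\lambda$ robots and $y$ at least $|w|$, the control robot can cross this path. Doing so moves $\lambda$ robots from $x$ to $y$ and restores the meter. The crossing can also be reversed.

We now show that no other play has a different effect. While the control robot is in the middle of an instruction, count the stack rooms involved as not full. If the instruction moves the driver and the driver is in its own room, count it as being at the gadget location involved.
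\begin{itemize}
\item Full rooms are occupied. A guard checks this whenever a room becomes full, in either direction of travel, and the room is then sealed. The guards check the driver's position in the same way.
\item Count every robot in a stack, beyond one per full room, as being at $r$. Each copy then performs a two-way replay of $\cdots www\cdots$ as the control robot moves within its part of the path.
\item Outside its part, a copy is at a boundary and has surplus $0$. So $r$ is empty, and the stack holds exactly one robot per full room.
\item Consequently each instruction in part~2 involves exactly one robot. The guards ensure that it is in the intended room when the control robot leaves the instruction.
\end{itemize}
These statements hold together by induction on the moves. Suppose the control robot is outside the path and has crossed it a net $j$ times. Then the two copies have levels $j\lambda$ and $-j\lambda$, so exactly $j\lambda$ robots have gone from $x$ to $y$.

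Given a symmetric counter graph, give each counter a room with $|w|$ robots. Replace each edge, taken in its incrementing direction, by $|w|+1$ reversible meters in series, each from the hub to that room. When the control robot is at a vertex and a counter has value $v$, its room holds exactly $|w|+\lambda(|w|+1)v$ robots. This is nonnegative only if $v\ge0$. Conversely, every step of a valid walk can be performed. Theorem~\ref{thm:known} finishes the proof.
\end{proof}

\subsection{The 2-Toggle}

The \defn{2-toggle} \cite{DGLR18} has two tunnels, each passable in one direction at a time. Crossing either one reverses both. It needs no help from the toggle-lock.

\begin{theorem}\label{thm:toggle}
With the 2-toggle alone, robot reachability and targeted reconfiguration with optional destroyers are EXPSPACE-complete. If the destroyer instead deletes every robot that enters its room, targeted reconfiguration is ACKERMANN-complete.
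\end{theorem}

\begin{proof}
Orient the two tunnels so that exactly one, the \emph{leading} tunnel, can initially be crossed forward. Its net flow always exceeds that of the other tunnel by $0$ or $1$.

Take two 2-toggles $A$ and $B$. Route a path for the control robot through $A$ and then $B$. Route a path from room $x$ to room $y$ through their other tunnels, in the same order. Let the control path lead in $A$, and the other path lead in $B$. The control robot can cross $A$, wait for one robot to go from $x$ to $y$, and cross $B$.

Suppose the control robot is outside its path and has crossed it a net $j$ times. On the other path, the flow through $A$ is at most $j$ and the flow through $B$ is at least $j$. The room between them starts empty, so the second flow is at most the first. Both therefore equal $j$.

This simulates one edge of a symmetric counter graph exactly. The first claim follows from Theorem~\ref{thm:known}, the reduction at the start of the previous proof, and Lemma~\ref{lem:expspace}.

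Now let $x$ be a spawner room and $y$ a sink that deletes robots on arrival. The flow into $y$ cannot decrease, so this edge can be crossed only forward. In an arbitrary counter graph, put such an edge before every increment and decrement. Let increments draw from the spawner and decrements feed the sink. A control robot that crosses an increment backward is stopped by the one-way edge, and must cross it forward again. So we simulate directed walks exactly. Take as the target the control robot at the end vertex, no other robots, and all gadgets in their initial states. Theorem~\ref{thm:known} gives ACKERMANN-hardness. Membership holds because the system is still a Petri net.
\end{proof}

The other standard reversible gadgets of \cite{DGLR18,DHL20} have no two-way throttle. Recall that a \emph{tripwire} is always passable both ways and switches the state.
\begin{itemize}
\item The tunnels of the locking 2-toggle, and the toggle of the toggle-lock, have flow at most $1$.
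\item A lock or tripwire that is crossed once can be crossed any number of times.
\item In the tripwire-toggle, flow $2$ through the toggle requires a robot at the tripwire. That robot can walk back and forth, resetting the toggle as often as we like.
\end{itemize}
By Lemma~\ref{lem:revpspace} and the one-robot lower bounds \cite{DGLR18,DHL20}, reachability with spawners is PSPACE-complete for each of the locking 2-toggle, toggle-lock, tripwire-lock and tripwire-toggle. The last three are equivalent to the 2-toggle for one robot \cite{DGLR18}, so spawners separate them from it.

\section{Open Problems}

Our dichotomies are restricted to tunnel gadgets. In a general gadget, a surplus created at one exit may travel through the system and return at an entrance that the gadget needs for a different purpose. Does the gap above PSPACE persist for arbitrary gadgets with doors?

The hardness halves of the dichotomies use the door or the toggle-lock to enforce a script. We have not classified sets that have a throttle and contain neither. A natural first case is a single reversible deterministic tunnel gadget.

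Theorem~\ref{thm:toggle} shows that a destroyer acting on arrival can raise the complexity. What is the full classification of reconfiguration under that rule? Finally, do the dichotomies hold for planar systems, where a crossover must work with many robots inside it?

\end{document}
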